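# Counting Constraints: How Many Non-Adaptive Statistics Convex Rawlsian Learning Needs

Claude

*Autonomous unpublished manuscript*

## Abstract

Dong and Cousins (2022) avoid imputing demographics by training against the worst group labeling that agrees with a list of published means. We determine how long this list must be, up to constants in the exponent, for convex 1-Lipschitz losses on a domain of diameter 1 and dimension at least 3. The statistics are chosen in advance with full knowledge of the task, memberships are frequencies, every group has population share at least $\pi$, and the target excess risk $\varepsilon$ is below an absolute constant. We show that: (1) in high dimension, $(1/\pi)^{\Theta(1/\varepsilon^2)}$ fixed, exact statistics suffice for their learner and are necessary for every learner in the worst case, with matching bounds in lower dimensions too; (2) randomizing the statistics does not help their learner, although it lets an imputing learner succeed with polynomially many; and (3) with bounded losses and Hoeffding-type tolerances, their learner needs $\Theta(\log(1/\pi)/(\pi^2\varepsilon^4))$ auxiliary records in high dimension.

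## 1. Introduction

A model developer often holds task data without demographics, while a data owner holds demographics and will release only aggregates. Dong and Cousins (2022) let these aggregates define a *feasible set* of group labelings. They then minimize the largest risk that any group has under any feasible labeling. Their Theorem 4.1 solves this problem in time polynomial in the number of constraints and the other parameters.

That theorem compares the learned model with the best model *for the feasible set*. The groups themselves care about the best model *for the true labeling*. We ask how many statistics it takes to bring the two within $\varepsilon$ of each other.

Publishing each group's risk on a grid of models takes $(1/\varepsilon)^{O(d)}$ statistics per group in dimension $d$. We show that the dependence on $d$ eventually stops. If the developer may tailor the statistics to the task, and every group has share at least $\pi$, then $(1/\pi)^{O(1/\varepsilon^2)}$ statistics suffice in every dimension. The reason is a covering theorem: every convex Lipschitz task has a short list of models such that each model is matched, up to $\varepsilon$, by one listed model on *all* subpopulations of share at least $\pi$ simultaneously.

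We then construct a task on which this count cannot be improved, beyond the constant in the exponent, by any fixed statistics or any learner. On the same task, the feasible-set method needs exponentially more random statistics than imputation does.

### 1.1. Related Work

**Fairness Under Uncertain Groups** Kallus et al. (2022) bound disparities by combining datasets, Wang et al. (2020) train robustly against noisy group labels, and Diana et al. (2022) build proxies for downstream fair learning. Cousins (2024) studies robustness to uncertain group weights. We know of no earlier bound, beyond the grid, on the number of statistics that a feasible set needs for general convex losses.

**Optimization Without Interaction** Smith et al. (2017) give non-interactive private protocols for convex optimization whose cost is exponential in the dimension. Dagan and Feldman (2020) prove exponential lower bounds for non-adaptive statistical queries when the data distribution is unknown and answers are inexact. Daniely and Feldman (2019) study classification with queries that may depend on unlabeled data. Our lower bound allows a known population and exact answers, and our upper bound matches it. Bonito et al. (2026) study the related problem of reconstructing an entire convex function from point values in fixed dimension.

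**Dimension-Free Covers** Uniform convergence for convex Lipschitz losses depends on the dimension (Shalev-Shwartz et al., 2009; Feldman, 2016), which is why our cover is one-sided. It is an approximate Pareto set in the spirit of Papadimitriou and Yannakakis (2000), whose general bound is exponential in the number of objectives. Related dimension-free results include the weak nets of Adiprasito et al. (2020) and the information bounds of Attias et al. (2024).

**Borrowed Techniques** Our upper bound combines the potential argument for the perceptron (Novikoff, 1962) with a theorem of Talagrand (1987). Our lower bound uses the disjoint-cap losses of Feldman (2016) and the change of density of Lewis (1978). Lemma 4.4 is a form of the principle that orthonormal systems resist low-dimensional $L_1$ approximation; see Malykhin (2022) for that subject.

## 2. Considerations Around Exporting Statistics

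**Choosing in Advance** We require the statistics to be chosen before any demographics are seen, as the tail bounds of Dong and Cousins also require. Without this rule the question disappears, since an owner who has already solved the task can publish the group risks of the optimal model.

**Knowing the Task** We let the statistics depend arbitrarily on the task data and losses, which strengthens the lower bounds. The upper bounds need the owner to evaluate a loss on each record. This is possible if the shared covariates determine the label. It is also possible if label and group are independent given the covariates and the conditional expected loss is known. Without some such link, group risks are generally not identified (Kallus et al., 2022).

**Memberships as Frequencies** A row stands for everyone with a given covariate value, and its true label records the fraction of them in each group. True labelings may therefore be fractional, and our lower bounds use this. If each row had a single group, one real number of unlimited precision could encode the whole labeling.

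## 3. Approach

We set up the problem in section 3.1, summarize the answer in section 3.2, and describe the obstacle informally in section 3.3.

### 3.1. Preliminaries

A *task* consists of a compact convex set $\Theta\subset\mathbb R^d$ of Euclidean diameter at most 1, together with convex 1-Lipschitz losses $\ell_1,\dots,\ell_m:\Theta\to\mathbb R$, one per row. For diameter $R$ and Lipschitz constant $\lambda$, replace $\varepsilon$ by $\varepsilon/(R\lambda)$.

Fix $0<\varepsilon\le1$, a minimum share $\pi$, and a number of groups $g$ with $2\le g\le1/\pi$. A labeling $z\in\triangle_g^m$ is a nonnegative $m\times g$ matrix whose rows sum to 1. It is *admissible* if each share $\frac1m\sum_i z_{ij}$ is at least $\pi$. The group risks, Rawlsian risk and excess risk are

$$\mathrm R_j(\theta,z)=\frac{\sum_i z_{ij}\ell_i(\theta)}{\sum_i z_{ij}},\qquad \Lambda(\theta,z)=\max_j \mathrm R_j(\theta,z),\qquad \mathrm{Ex}(\theta,z)=\Lambda(\theta,z)-\min_{\theta'\in\Theta}\Lambda(\theta',z).$$

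A *statistic* is a matrix $u\in\mathbb R^{m\times g}$, with value $\bar u(z)=\frac1m\sum_{i,j}u_{ij}z_{ij}$. A learner knows the task, a list $U$ of $k$ statistics, and their values at an unknown admissible labeling $z^*$. These values are exact until section 4.5, and the feasible set is

$$\boldsymbol Z=\{z\text{ admissible}:\ \bar u(z)=\bar u(z^*)\text{ for all }u\in U\}.$$

The *adversarial learner* returns any $\hat\theta$ satisfying

$$\max_{z\in\boldsymbol Z}\Lambda(\hat\theta,z)\le\min_{\theta\in\Theta}\max_{z\in\boldsymbol Z}\Lambda(\theta,z)+\frac\varepsilon2. \tag{1}$$

This is the guarantee in Theorem 4.1 of Dong and Cousins, with tolerance $\varepsilon/2$. The letters $c$ and $C$ denote positive absolute constants that may change between statements.

### 3.2. Measuring the Cost

Our bounds are expressed through

$$L=\ln\frac1\pi,\qquad D=\frac{L}{\varepsilon^2},\qquad \Psi=\min\{d,D\}\cdot\ln\Big(2+\min\Big\{\frac1\varepsilon,\frac Dd\Big\}\Big). \tag{2}$$

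We will show that the worst-case number of fixed statistics is $g\,e^{\Theta(\Psi)}$ when $d\ge3$ and $\varepsilon$ is small. Per group, this is $(1/\varepsilon)^{\Theta(d)}$ for $d\le\varepsilon D$ and $(1/\pi)^{\Theta(1/\varepsilon^2)}$ for $d\ge D$. Note that $(\ln2)^2\le\Psi\le2D$, and that dividing $\varepsilon$ by 4 changes $\Psi$ by at most a constant factor.

| Exact statistics | Learner | Statistics per group |
|---|---|---|
| Fixed | Adversarial, or best possible | $(1/\pi)^{\Theta(1/\varepsilon^2)}$ |
| Random | Adversarial | $(1/\pi)^{\Theta(1/\varepsilon^2)}$ |
| Random | Imputing | $O\big(\log(1/\pi)/(\pi\varepsilon^4)\big)$ |

Table 1. Worst-case cost of excess risk $\varepsilon$, for small $\varepsilon$ and $d\ge D$.

### 3.3. Example

Suppose that a developer can deploy a default model or one of $N$ specialized models. The worst-off group would benefit from one specialized model, and a few statistics reveal which one. However, each specialized model also harms its own half of a certain subpopulation.

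The group is in fact split evenly by each of these halves. To rule out an uneven split for whichever model turns out to matter, the statistics must control many mutually orthogonal splits. Otherwise the adversary proposes a labeling in which the harm is concentrated in the group, and the learner retreats to the default. Section 4.3 realizes this situation with convex losses and $N=e^{\Theta(\Psi)}$.

## 4. Bounds

We prove the upper bound in sections 4.1 and 4.2 and the lower bound in section 4.3. Section 4.4 treats imputation, and section 4.5 treats sampled statistics.

### 4.1. A Short List of Models

Let $\mathcal Q$ be the polytope of probability vectors $q\in\mathbb R^m$ with all $q_i\le1/(\pi m)$. It contains the normalized membership vector of every group in every admissible labeling. Say that $\theta'$ *$\varepsilon$-dominates* $\theta$ if

$$\sum_i q_i\ell_i(\theta')\le\sum_i q_i\ell_i(\theta)+\varepsilon\qquad\text{for all }q\in\mathcal Q.$$

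We use the convex hull form of the majorizing measure theorem (Talagrand, 1987; 2005, section 2.1). Let $K\subset\mathbb R^d$ be finite with $0\in K$, let $\zeta$ be a standard Gaussian vector, and put $W=\mathbb E\max_{p\in K}\langle\zeta,p\rangle$. Then there are vectors $p_2,p_3,\dots$ with

$$\|p_\nu\|\le \frac{CW}{\sqrt{\ln\nu}}\qquad\text{and}\qquad K\subset\operatorname{conv}\{0,p_2,p_3,\dots\}. \tag{3}$$

**Theorem 4.1** (Dominating List)**.** Every task has a set $S\subset\Theta$ with $|S|\le e^{C\Psi}$ such that each model in $\Theta$ is $\varepsilon$-dominated by a member of $S$.

*Proof.* We define a family of moves at each point, show that a cheap sequence of moves reaches a dominating model, and count the cheap sequences.

*The moves.* For each $\theta\in\Theta$, fix subgradients $\nabla_i(\theta)$ of $\ell_i$ with norm at most 1. These exist because $\ell_i$ has a convex 1-Lipschitz extension to $\mathbb R^d$. Let $K_\theta$ consist of 0 and the vectors $\sum_iq_i\nabla_i(\theta)$ for the vertices $q$ of $\mathcal Q$.

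For $\alpha>0$ and $q\in\mathcal Q$, Jensen's inequality gives

$$\exp\Big(\alpha\sum_iq_i\langle\zeta,\nabla_i(\theta)\rangle\Big)\le\frac1{\pi m}\sum_i e^{\alpha\langle\zeta,\nabla_i(\theta)\rangle}.$$

Taking the maximum over $K_\theta$ and then expectations, the quantity $W$ for $K_\theta$ satisfies $e^{\alpha W}\le 1+e^{\alpha^2/2}/\pi\le 2e^{\alpha^2/2}/\pi$. Optimizing $\alpha$ gives $W\le\sqrt{2\ln(2/\pi)}\le2\sqrt L$.

By (3), there are an absolute constant $A$ and vectors $p_\nu(\theta)$ with $\|p_\nu(\theta)\|^2\le AL/\ln\nu$ whose convex hull, together with 0, contains $\sum_iq_i\nabla_i(\theta)$ for every $q\in\mathcal Q$. For $\nu\ge2$, define *move $\nu$* by

$$\theta\mapsto\operatorname{Proj}_\Theta\Big(\theta-\frac{\varepsilon\ln\nu}{AL}\,p_\nu(\theta)\Big).$$

*Progress.* Fix a target $\theta^\circ\in\Theta$. If $\theta$ does not $\varepsilon$-dominate it, then for some $q\in\mathcal Q$,

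$$\varepsilon<\sum_iq_i\big(\ell_i(\theta)-\ell_i(\theta^\circ)\big)\le\Big\langle\sum_iq_i\nabla_i(\theta),\ \theta-\theta^\circ\Big\rangle.$$

Hence $\langle p_\nu(\theta),\theta-\theta^\circ\rangle>\varepsilon$ for some $\nu$. Projection does not increase the distance to $\theta^\circ$, so move $\nu$ reduces $\|\theta-\theta^\circ\|^2$ by at least

$$\frac{2\varepsilon^2\ln\nu}{AL}-\Big(\frac{\varepsilon\ln\nu}{AL}\Big)^2\frac{AL}{\ln\nu}=\frac{\ln\nu}{AD}.$$

Starting within distance $\rho$ of $\theta^\circ$, we therefore reach a dominating model after finitely many moves $\nu_1,\dots,\nu_T$, with $\prod_t\nu_t\le B:=e^{AD\rho^2}$.

*Counting.* Since $\sum_{\nu\ge2}\nu^{-2}<2/3$, the number of sequences with product at most $B$ is at most

$$B^2\sum_{T\ge0}\Big(\sum_{\nu\ge2}\nu^{-2}\Big)^T\le3B^2.$$

The endpoint of a sequence depends only on its starting point and its moves, and not on $\theta^\circ$. Let $S$ be the set of endpoints of these sequences, started from every point of a $\rho$-net of $\Theta$. Such a net needs one point if $\rho=1$, and at most $(3/\rho)^d$ points if $\rho<1$.

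If $d\ge D$, take $\rho=1$, so that $\ln|S|\le2AD+\ln3$. If $d<D\le d/\varepsilon$, take $\rho^2=d/D$, so that $\ln|S|\le d\ln(3\sqrt{D/d})+2Ad+\ln3$. If $D>d/\varepsilon$, instead let $S$ be an $\varepsilon$-net, which suffices by the Lipschitz property and has $\ln|S|\le d\ln(3/\varepsilon)$. In each case $\ln|S|\le C\Psi$. □

Moves with large indices take more bits to name, but make proportionally more progress. This balance keeps extra logarithms out of the exponent.

### 4.2. Fair Learning Given the List

**Theorem 4.2** (Sufficient Statistics Count)**.** Every task has a fixed list of at most $g\,e^{C\Psi}$ statistics such that, for every admissible $z^*$, the adversarial learner satisfies

$$\Lambda(\hat\theta,z^*)\le\max_{z\in\boldsymbol Z}\Lambda(\hat\theta,z)\le\min_{\theta\in\Theta}\Lambda(\theta,z^*)+\varepsilon.$$

*Proof.* Take $S$ from theorem 4.1 at accuracy $\varepsilon/4$. For each group $j$, publish its share and the values $\frac1m\sum_iz^*_{ij}\ell_i(\theta')$ for all $\theta'\in S$. Every $z\in\boldsymbol Z$ then has $\Lambda(\theta',z)=\Lambda(\theta',z^*)$ for $\theta'\in S$.

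Some $\theta'\in S$ $(\varepsilon/4)$-dominates a minimizer of $\Lambda(\cdot,z^*)$. Hence

$$\min_\theta\max_{z\in\boldsymbol Z}\Lambda(\theta,z)\le\Lambda(\theta',z^*)\le\min_\theta\Lambda(\theta,z^*)+\varepsilon/4.$$

The claim follows from (1) and $z^*\in\boldsymbol Z$. □

These statistics may leave the risks of most models undetermined. The learner needs only one good model whose risk is known, because the adversary never understates the risk of any other.

### 4.3. Defining a Hard Task

The first lemma lets a small subpopulation lean in any chosen direction. Expectations over finite sets are uniform.

**Lemma 4.3** (Leaning Subpopulations)**.** There is an absolute constant $c_0\in(0,1]$ with the following property. Let $n\ge2$ and $\tau=c_0\min\{1,\sqrt{L/n}\}$. There is a symmetric multiset $\Omega$ of at most $Cn/\pi^3$ unit vectors in $\mathbb R^n$ such that, for each unit vector $t$, some $q:\Omega\to[0,1/\pi]$ has $\mathbb Eq=1$ and $\mathbb E[q(v)v]=\tau t$.

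*Proof.* Let $\zeta$ be standard Gaussian in $\mathbb R^n$, and define $\beta$ by $\mathbb P(\zeta_1\ge\beta)=\pi/2$. Since $\pi\le1/2$, the Gaussian tail estimate gives $\beta\ge c\sqrt L$. With probability at least $\pi/4$, both $\zeta_1\ge\beta$ and $\sum_{i>1}\zeta_i^2\le2n$. In that event $\zeta_1/\|\zeta\|\ge\beta/\sqrt{\beta^2+2n}\ge8\tau$, provided $c_0$ is small. Thus every cap $\{v:\langle v,t\rangle\ge8\tau\}$ has spherical measure at least $\pi/4$.

Halfspaces have VC dimension $n+1$. By uniform convergence, some multiset of $O(n/\pi^3)$ unit vectors has at least a $\pi/8$ fraction of its points in every such cap. Adjoining their negatives preserves this property and gives $\Omega$.

Given $t$, put density $1/\pi$ on the top $\pi$ fraction of the values $\langle v,t\rangle$, splitting one point if needed. These values are nonnegative by symmetry, and at least one eighth of the weight lies on values of at least $8\tau$. So the compact convex set of attainable vectors $\mathbb E[q(v)v]$ has support function at least $\tau$ in every direction. It therefore contains the ball of radius $\tau$. □

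The second lemma finds bounded changes of membership that the statistics cannot detect. Let $\mathbb H$ be a finite set. We regard a tuple $f=(f_1,\dots,f_G)$ of functions on $\mathbb H$ as one function on $G$ disjoint copies of $\mathbb H$, each of measure 1. Thus $\langle f,h\rangle=\sum_j\mathbb E[f_jh_j]$.

**Lemma 4.4** (Undetected Perturbations)**.** Let $\sigma_1,\dots,\sigma_N:\mathbb H\to\{\pm1\}$ be orthonormal. Let $V$ be a space of tuples with dimension $r$, where $1\le r\le G\sqrt N/160$. For at least $9/10$ of the pairs $(j,a)\in[G]\times[N]$, there is $h\perp V$ with $\|h\|_\infty\le1$ and $\mathbb E[h_j\sigma_a]\ge2/5$.

*Proof.* By Lewis (1978), every $r$-dimensional subspace of an $L_1$ space has a basis $b_1,\dots,b_r$ such that $\int b_ib_{i'}/F=\delta_{ii'}$, where $F=(\sum_ib_i^2)^{1/2}$ and $0/0=0$. Take such a basis for $V$. Then $\int F=r$. For $f=\sum_i\alpha_ib_i$ we have $|f|\le\|\alpha\|F$, so $\|\alpha\|^2=\int f^2/F\le\|\alpha\|\,\|f\|_1$. That is,

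$$\|\alpha\|\le\|f\|_1. \tag{4}$$

Let $\mathcal E=\{F\le80r/G\}$. Its complement has measure at most $G/80$. Hence, for all but $G/20$ indices $j$, the set $\mathcal E$ covers at least $3/4$ of copy $j$.

Let $\chi_{j,a}$ equal $\sigma_a$ on the part of copy $j$ inside $\mathcal E$, and zero elsewhere. Bessel's inequality, applied to each $b_i\mathbf 1_{\mathcal E}$, gives

$$\sum_{j,a}\sum_i\langle b_i,\chi_{j,a}\rangle^2\le\int_{\mathcal E}F^2\le\frac{80r^2}{G}\le\frac{GN}{320}.$$

Hence all but $GN/20$ pairs have $\sum_i\langle b_i,\chi_{j,a}\rangle^2\le1/16$.

Fix a pair with both properties. By (4), $|\langle f,\chi_{j,a}\rangle|\le\|f\|_1/4$ for all $f\in V$. The Hahn–Banach theorem gives a tuple $e$ with $\|e\|_\infty\le1/4$ and $\chi_{j,a}-e\perp V$. Set $h=\frac45(\chi_{j,a}-e)$. Then $\|h\|_\infty\le1$ and $\mathbb E[h_j\sigma_a]\ge\frac45(\frac34-\frac14)=\frac25$. □

**Theorem 4.5** (Necessary Statistics Count)**.** There are absolute constants $\varepsilon_0,c,C>0$ such that the following holds whenever $d\ge3$, $2\le g\le1/\pi$ and $\varepsilon\le\varepsilon_0$. There is a task with piecewise linear losses in $[0,1]$ and $m\le\pi^{-3}e^{C\Psi}$ rows such that, for every $k\le g\,e^{c\Psi}$:

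(a) For every fixed list of $k$ statistics, two admissible labelings have identical statistic values, yet no model has excess risk at most $\varepsilon$ under both.

(b) For every distribution over lists of $k$ statistics, there is an admissible $z^*$ for which, with probability at least $9/10$, every model satisfying (1) has excess risk greater than $\varepsilon$.

*Proof.* We build a task with diameter 2 and Lipschitz constant 24, and rescale it afterward.

*Parameters.* For a large absolute constant $X_0$, let $\varepsilon_0=1/(2X_0)$ and

$$n=\min\{d-1,\lfloor D/X_0^2\rfloor\},\qquad X=\min\{1/\varepsilon,\sqrt{D/n}\}.$$

Then $n\ge2$ and $X\ge X_0$. Take $\tau$ and $\Omega$ from lemma 4.3, so that $\tau=c_0\varepsilon X$. Set

$$\Delta=144\varepsilon,\qquad\gamma=63\Delta/\tau,\qquad N=\lceil X^{n/8}\rceil.$$

We have $128\gamma=C_1/X$ for an absolute constant $C_1$ that does not depend on $X_0$. Fix $X_0=\max\{C_1^2,800^{16}\}$. Then $128\gamma\le X^{-1/2}$ and $N^{1/4}\ge800$.

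The dimension $n$ is within a constant factor of $\min\{d,D\}$. Also, $Y=2+\min\{1/\varepsilon,D/d\}$ satisfies $Y^{1/3}\le X\le2X_0Y$. It follows that $\ln N=\Theta(\Psi)$. Choose $c$ so that $e^{c\Psi}\le N^{1/4}$.

*Disjoint caps.* Put $\delta=\sqrt{8\gamma}$ and take a maximal $\delta$-separated set of unit vectors in $\mathbb R^n$. The balls of radius $2\delta$ around them cover the shell $1-\delta\le\|w\|\le1$, which holds at least a $\delta$ fraction of the unit ball's volume. The set therefore has at least

$$\delta(2\delta)^{-n}\ge(128\gamma)^{-(n-1)/2}\ge X^{n/8}$$

points. Keep $N$ of them, $t_1,\dots,t_N$, and define

$$\Theta=\{(s,w)\in\mathbb R\times\mathbb R^n:\|w\|\le s\le1\},\qquad\psi_a(s,w)=\big(\langle t_a,w\rangle-(1-\gamma)s\big)_+.$$

We view $\Theta$ as a subset of $\mathbb R^d$. On it, $0\le\psi_a\le\gamma s$. If $\psi_a(s,w)>0$, then $\|w/s-t_a\|<\sqrt{2\gamma}=\delta/2$. So at most one $\psi_a$ is positive at any point of $\Theta$.

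*The rows.* Let $\mathbb H$ be a Boolean cube with $N+2\le|\mathbb H|<2(N+2)$, and let $\sigma_0,\dots,\sigma_N$ be distinct nonconstant parity functions on it. They are orthonormal and have mean zero.

The rows form three blocks of equal size. *Neutral* rows have loss 0, and *low* rows have loss $-24s$. There is one *active* row for each $(v,\omega)\in\Omega\times\mathbb H$, with loss

$$\ell_{v,\omega}(s,w)=-2\langle v,w\rangle+\big(\tau(1-\gamma)+\sigma_0(\omega)\big)s+\frac{20\tau}{21}\sum_{a=1}^N\big(1+\sigma_a(\omega)\big)\psi_a(s,w).$$

This loss is convex, since each $\psi_a$ has a nonnegative coefficient. The caps are disjoint, so on $\Theta$ the sum equals the largest of its terms. The loss is therefore 7-Lipschitz and satisfies $|\ell_{v,\omega}|\le6s$. The number of rows is $3|\Omega||\mathbb H|\le\pi^{-3}e^{C\Psi}$. Every loss vanishes at the apex $(0,0)$.

*The labelings.* Let $G=\lfloor g/2\rfloor$, and let $q_a$ be the density that lemma 4.3 gives for $t_a$. For $(j,a)\in[G]\times[N]$, define $z^{j,a}$ as follows. Group $j$ has membership $\frac\pi2(1+q_a(v))$ on active rows, $2\pi$ on neutral rows, and 0 on low rows. The other groups split the remainder of each row equally.

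Group $j$ has share $\pi$, and each other group has share $(1-\pi)/(g-1)\ge\pi$. On active rows, group $j$ has membership in $[\pi/2,3/4]$, so every group has membership at least $\pi/4$.

Let $h=(h_1,\dots,h_G)$ consist of mean-zero functions on $\mathbb H$, with $\|h\|_\infty\le1$. Define $z^{j,a}[h]$ by transferring membership $\frac\pi4h_{j'}(\omega)$ from group $j'+G$ to group $j'$, on each active row and for each $j'\le G$. Entries stay nonnegative and shares are unchanged, so this labeling is admissible.

*The risks.* Under $z^{j,a}[h]$, group $j$ is one third active and two thirds neutral, so its risk is at least $-2s$. Each other group is at least one third low, so its risk is at most $4s-8s=-4s$. Hence

$$\Lambda(\theta,z^{j,a}[h])=\mathrm R_j(\theta,z^{j,a}[h])=\frac13\,\mathbb E\Big[\Big(\frac{1+q_a(v)}2+\frac{h_j(\omega)}4\Big)\ell_{v,\omega}(\theta)\Big].$$

Write $\mu_b=\mathbb E[h_j\sigma_b]\in[-1,1]$. Using $\mathbb Ev=0$ and $\mathbb E[q_a(v)v]=\tau t_a$, we obtain

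$$3\Lambda(\theta,z^{j,a}[h])=-\tau\big(\langle t_a,w\rangle-(1-\gamma)s\big)+\frac{\mu_0}4s+\frac{20\tau}{21}\sum_{b=1}^N\Big(1+\frac{\mu_b}4\Big)\psi_b.$$

The first term is at least $-\tau\psi_a$, and the terms with $b\ne a$ are nonnegative. With $\xi=\psi_a/\gamma\in[0,s]$, this gives

$$\Lambda(\theta,z^{j,a}[h])\ge(5\mu_a-1)\Delta\xi+\frac{\mu_0}{12}s. \tag{5}$$

For $h=0$, the right side is $-\Delta\xi$, and the value $-\Delta$ is attained at $(1,t_a)$. Therefore

$$\mathrm{Ex}(\theta,z^{j,a})\ge\Delta(1-\xi). \tag{6}$$

*Decoys.* Call an admissible labeling $z'$ a *decoy* for $z^{j,a}$ if $\Lambda(\theta,z')\ge\Delta\xi$ throughout $\Theta$. The apex is then optimal for $z'$, and (6) gives $\mathrm{Ex}(\theta,z^{j,a})+\mathrm{Ex}(\theta,z')\ge\Delta$.

Now replace $\Theta$ by $\Theta/2$ and each loss by $\frac12+\ell(2\theta)/48$. This is a task in the sense of section 3.1, with losses in $[0,1]$. In it, every decoy satisfies

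$$\mathrm{Ex}(\theta,z^{j,a})+\mathrm{Ex}(\theta,z')\ge3\varepsilon\qquad\text{for all }\theta. \tag{7}$$

Suppose that a decoy $z'$ lies in $\boldsymbol Z$. The apex has risk $1/2$ under every labeling, so (1) forces $\Lambda(\hat\theta,z')\le1/2+\varepsilon/2$. This says that $\mathrm{Ex}(\hat\theta,z')\le\varepsilon/2$. By (7),

$$z'\in\boldsymbol Z\quad\Longrightarrow\quad\mathrm{Ex}(\hat\theta,z^{j,a})\ge\tfrac52\varepsilon. \tag{8}$$

*Hiding the decoys.* For a statistic $u$, define the tuple $f^u$ by $f^u_{j'}(\omega)=\mathbb E_v[u_{(v,\omega),j'}-u_{(v,\omega),j'+G}]$. For every pair $(j,a)$,

$$\bar u(z^{j,a}[h])-\bar u(z^{j,a})=\frac\pi{12}\langle f^u,h\rangle. \tag{9}$$

Let $V$ be spanned by the $k$ tuples $f^u$, together with the functions 1 and $\sigma_0$ on each separate copy of $\mathbb H$. Since $g\le3G$,

$$\dim V\le k+2G\le5GN^{1/4}\le G\sqrt N/160.$$

For at least $9/10$ of the pairs $(j,a)$, lemma 4.4 gives a permitted $h\perp V$ with $\mu_0=0$ and $\mu_a\ge2/5$. By (5), $z^{j,a}[h]$ is a decoy. By (9), it has the same statistic values as $z^{j,a}$.

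Part (a) now follows from (7). For part (b), averaging over the pairs gives one fixed $(j,a)$ that has such a decoy with probability at least $9/10$ over the list. Take $z^*=z^{j,a}$ and apply (8). □

By part (a), every learner fails with probability at least $1/2$ on one of the two labelings. For fixed statistics, the learner of Dong and Cousins is therefore optimal up to the constant in the exponent.

### 4.4. Comparison with Imputation

With random statistics, the choice of learner matters.

**Theorem 4.6** (Imputation from Random Statistics)**.** Every task has a distribution over lists of

$$O\Big(\frac{g(\Psi+\ln g)}{\pi\varepsilon^2}\Big)\le O\Big(\frac{g\ln(1/\pi)}{\pi\varepsilon^4}\Big)$$

statistics, and a learner using their exact values, such that for each admissible $z^*$ the excess risk is at most $\varepsilon$ with probability at least $9/10$.

*Proof.* Let $\Xi$ be an $r\times m$ matrix of independent uniform signs. By Achlioptas (2003) and polarization, for fixed $f,f'\in\mathbb R^m$ and $0<t<1$,

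$$\mathbb P\Big(\big|\tfrac1r\langle\Xi f,\Xi f'\rangle-\langle f,f'\rangle\big|>t\|f\|\|f'\|\Big)\le4e^{-rt^2/12}. \tag{10}$$

Fix $\theta_0\in\Theta$. Let $z^*_j$ be column $j$ of $z^*$, and let $m_j$ be its sum. For each group, publish $r+2$ statistics that reveal $m_j$, $\mathrm R_j(\theta_0,z^*)$ and $\Xi z_j^*$. Impute the column by the unbiased linear estimate $\hat z_j=\Xi^\top\Xi z^*_j/r$, which we do not clip to $[0,1]$.

Take $S$ from theorem 4.1 at accuracy $\varepsilon/4$. For $\theta\in S$, let $f_\theta=(\ell_i(\theta)-\ell_i(\theta_0))_i\in[-1,1]^m$, and estimate $\mathrm R_j(\theta,z^*)$ by $\mathrm R_j(\theta_0,z^*)+\langle\hat z_j,f_\theta\rangle/m_j$.

We have $\|z_j^*\|\|f_\theta\|/m_j\le\sqrt{m/m_j}\le\pi^{-1/2}$. Apply (10) with $t=\varepsilon\sqrt\pi/4$ and $r=\lceil12t^{-2}\ln(40g|S|)\rceil$. With probability at least $9/10$, all the estimates are within $\varepsilon/4$. The member of $S$ with the smallest estimated Rawlsian risk then has excess risk at most $3\varepsilon/4$. The second bound in the statement uses $\Psi\le2D$ and $\ln g\le L$. □

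Consider the task of theorem 4.5 with $d\ge D$ and $\varepsilon$ sufficiently small. The list in theorem 4.6 is then shorter than $g\,e^{c\Psi}$. For some true labeling, *the same published numbers* thus lead the imputing learner to succeed and the adversarial learner to fail, each with probability at least $9/10$. The imputing learner relies on the true labeling being independent of $\Xi$, whereas the adversary chooses its labeling after seeing $\Xi$.

### 4.5. Calculating Constraints from a Sample

Now suppose that the owner holds $m_z$ independent records, each equal to $(i,j)$ with probability $z^*_{ij}/m$. Fix $k$ statistics with entries in $[0,1]$, let $\hat u$ denote their sample means, and use

$$\boldsymbol Z=\{z\text{ admissible}:|\bar u(z)-\hat u|\le\eta\text{ for all }u\in U\},\qquad\eta=\sqrt{\frac{\ln(20k)}{m_z}}. \tag{11}$$

This is the Hoeffding and union-bound recipe of Dong and Cousins at confidence $9/10$. We widen the one-sample radius by a factor of $\sqrt2$, where they widen it by a term for the task sample.

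**Theorem 4.7** (Auxiliary Sample Size)**.** Assume the parameter restrictions of theorem 4.5, consider tasks with losses in $[0,1]$, and use the feasible set (11). Put $M=(\Psi+\ln g)/(\pi\varepsilon)^2$.

(a) If $m_z\ge CM$, then every task has a list for which, under each admissible $z^*$, the adversarial learner has excess risk at most $\varepsilon$ with probability at least $9/10$.

(b) If $m_z\le cM$, then on the task of theorem 4.5, every list of any length has an admissible $z^*$ under which this learner's excess risk exceeds $\varepsilon$ with probability at least $9/10$.

*Proof.* By Hoeffding's inequality, with probability at least $9/10$ every $\hat u$ is within $\eta/\sqrt2$ of $\bar u(z^*)$. We work on this event, on which $z^*\in\boldsymbol Z$.

For (a), use the statistics of theorem 4.2. Fix $z\in\boldsymbol Z$, a group, and $\theta'\in S$. Let $P,Q$ be the group's loss statistic and share under $z$, and let $P^*,Q^*$ be their true values. Each differs from its true value by at most $2\eta$, and $P/Q\in[0,1]$. Thus

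$$\frac PQ-\frac{P^*}{Q^*}=\frac{(P-P^*)-(P/Q)(Q-Q^*)}{Q^*}\le\frac{4\eta}\pi.$$

For large $C$ this is at most $\varepsilon/4$. The proof of theorem 4.2 then gives excess risk at most $\varepsilon/4+\varepsilon/4+\varepsilon/2$.

For (b), first suppose that the list is short enough for theorem 4.5. Then some $z^*=z^{j,a}$ has a decoy with identical statistic values. That decoy lies in $\boldsymbol Z$, and (8) applies.

Otherwise, $\ln k$ is at least a constant times $\Psi+\ln g$, so $\eta\ge1000\pi\varepsilon$ when $c$ is small. Take any $z^*=z^{j,a}$, set $h_j=24\Delta\sigma_0$, and set the other components of $h$ to zero. This is permitted because $24\Delta\le1$. Here $\mu_0=24\Delta$ and $\mu_a=0$, so the right side of (5) is $2\Delta s-\Delta\xi\ge\Delta\xi$. Hence $z^{j,a}[h]$ is a decoy. By (9), it changes each statistic by at most

$$2\pi\Delta=288\pi\varepsilon\le(1-1/\sqrt2)\,\eta.$$

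It therefore lies in $\boldsymbol Z$, and (8) applies again. □

For $d\ge D$, the threshold is $\Theta\big(\ln(1/\pi)/(\pi^2\varepsilon^4)\big)$. A short list leaves a decoy undetected, while a long list widens the tolerances enough to admit one.

## 5. Discussion

With statistics tailored to the task, a feasible set can certify a nearly optimal Rawlsian model from a number of aggregates that is independent of both the dimension and the number of rows. In high dimension, that number is the reciprocal of the minimum group share raised to a power of order $R^2\lambda^2/\varepsilon^2$, which is also the number of subgradient steps that Dong and Cousins take. The cost thus grows as the protected groups become smaller.

We have not matched the constants in the exponent, and we make no claim about the time needed to construct the list. The lower bound is a worst case, so structured families such as generalized linear losses may need far fewer statistics. Theorem 4.7 concerns only the tolerances (11), and variance-sensitive or Rademacher bounds may reduce the sample size. They cannot reduce the number of statistics, since theorem 4.5 already allows exact answers.

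The comparison with imputation assumes exact answers and does not address the ethical objections to imputing. It shows that a guarantee against every consistent labeling can require the data owner to release exponentially more statistics.
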